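# The Limits of Linear Surrogate Active Subspaces for Jump-Discontinuous Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wycoff (2024) extended active subspaces to simulators with jumps, proved that the extension respects ridge structure exactly, and proposed it as the target of surrogate analyses. That theory uses the simulator on a continuum of inputs. We determine how much of it survives with $N$ evaluations in dimension $P\ge2$, for every method whose gradient estimates are linear in the outputs.

On a random step function, every such method places a fraction at least of order $N^{-P/(P-1)}$ of its expected sensitivity in inactive directions, whatever the design. This is sharp. We then find the number of evaluations needed to estimate the extended matrix to accuracy $\varepsilon$, for a flat jump with Lipschitz height and trend. It is of order $\varepsilon^{-P}$ for unrestricted methods, $\varepsilon^{-P-(P-1)/P}$ for linear methods (up to a logarithmic factor when $P=2$), and $\varepsilon^{-P-P/(P+1)}$ for linear methods on space-filling designs. The lower bounds for linear methods come from a sharp inequality on how close a vector measure with $N$ atoms can be to a gradient.

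## 1 Introduction

An expensive simulator can be run only a limited number of times, so its sensitivities are usually read from a surrogate fitted to those runs. The Active Subspace Method (Constantine, 2015) does this by averaging outer products of gradients. Many simulators, including Agent-Based Models, have jumps, where no gradient exists.

Wycoff (2024) supplied an estimand for this case by replacing the gradient with a least squares slope over a small ball. The resulting matrix assigns no sensitivity to directions along which the simulator is constant. After rescaling, it converges to an integral over the jump surface.

That slope depends on the simulator at every point of the ball. In this article, we ask how closely the two properties can be reproduced from $N$ runs. We allow any design and any gradient estimate that is linear in the outputs. This covers finite differences, polynomial regression, splines, kernel smoothers, and Gaussian processes with any given kernel and nugget. Our contributions are as follows:

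1. In Section 4, we prove a sharp lower bound on the divergence-free part of an atomic vector measure. It needs no assumption on the weights or the spacing of the atoms.
2. We deduce that no nonzero linear method respects ridge structure exactly, and we bound the violation from below.
3. We prove lower bounds for estimating the extended active subspace matrix, over all designs and over space-filling designs.
4. Section 5 attains these bounds, with a logarithmic loss in one case when $P=2$. Linear methods are therefore polynomially suboptimal, and space-filling designs are polynomially suboptimal for linear methods.

Section 6 discusses the scope of the results and what remains open.

## 2 Motivation

We first look at two difficulties which appear once the simulator is sampled.

### 2.1 Finite Differences Leak out of the Ridge

Let $H(x)=\mathbb 1[u^\top x\ge t]$ with $u$ a unit vector. For almost every $t$,
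$$H(z+re_j)-H(z-re_j)=\operatorname{sign}(u_j)\,\mathbb 1\big[|u^\top z-t|<r|u_j|\big].$$
Integrating the outer product of these differences over $t$ gives the matrix with entries $2r\operatorname{sign}(u_ju_k)\min(|u_j|,|u_k|)$. For $u\propto(2,1)$, this is proportional to
$$\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\text{whereas}\qquad uu^\top\propto\begin{pmatrix}4&2\\2&1\end{pmatrix}.$$
The estimate has full rank and the wrong leading eigenvector. A fraction $2/15$ of its trace lies in the direction along which $H$ is constant, regardless of $r$. We call this *leakage*.

### 2.2 Wide Stencils Pick Up the Smooth Trend

Leakage can be reduced by using more points. Section 5 shows that $n$ points filling a ball can bring it down to order $n^{-1-1/P}$, and that $n$ points on a sphere can bring it down to order $n^{-1-1/(P-1)}$. On a given design, however, more points require a larger radius $r$. A smooth trend then contaminates the normalized matrix by an amount of order $r$.

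Since passing from a ball to a sphere helps, one might expect further gains from points on curves, nested clusters, or large oscillating weights. Section 4 rules out all such gains.

## 3 Background

We review active subspaces and the closest results from geometry and analysis.

### 3.1 Active Subspaces and Their Extension to Jumps

The active subspace matrix of a smooth $f$ is $\int\nabla f\nabla f^\top d\mu$. It may be estimated from approximate gradients (Constantine and Gleich, 2014), by kernel regression (Fukumizu and Leng, 2014), or from a Gaussian process posterior (Wycoff et al., 2021). Recent work treats functional inputs (Kundu and Wycoff, 2025) and rare events (Breaz et al., 2026).

Theorem 2 of Wycoff (2024) shows that the extension to discontinuous functions respects ridge structure. Theorem 3 there identifies it as the integral, over the jump surface and against the density of $\mu$, of the squared jump times the outer product of the unit normal. Finite samples are studied numerically in that article. We know of no earlier finite-sample lower bound for this problem.

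### 3.2 Interfaces from Discrete Data

For an indicator function, the extended matrix is a multiple of a Minkowski surface tensor. Svane (2014) proved that algorithms counting local configurations on a lattice are asymptotically biased for surface area. Hug et al. (2017) gave consistent nonlocal estimators of Minkowski tensors. Farid and Simoncelli (2004) optimized derivative filters on grids for orientation accuracy.

Linear methods are also known to reconstruct discontinuous functions poorly (see Cohen et al., 2024). That does not by itself limit how well a $P\times P$ matrix can be estimated. Our bounds concern the matrix directly, and they assume neither a lattice nor locality.

### 3.3 Irregularities of Distribution

Alexander (1990) proved the lower bound $N^{-1-1/P}$ for mean square half-space discrepancy. Beck (1984) proved the bound $N^{-1-1/(P-1)}$ for spherical caps, matching an upper bound of Stolarsky (1973). We borrow Fourier analysis of half-spaces and jittered sampling from this literature.

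Those results compare points with a prescribed measure. A gradient stencil is free to approximate *any* curl-free field, chosen together with the points and at any scale. We therefore need a bound that is uniform over all such fields.

### 3.4 Curl-Free Measures

A curl-free measure cannot charge a set of dimension below $P-1$ (Ambrosio et al., 2000; Arroyo-Rabasa, 2020). Our Theorem 1 is a quantitative counterpart for finitely many atoms. Stability bounds for divergence-free interpolation (Narcowich and Ward, 1994; Fuselier, 2008) are related, but they depend on the minimum spacing of the points. Our proof uses the truncation method of Maz'ya (2011) and the Lorentz refinement of the Sobolev embedding (Peetre, 1966).

## 4 Lower Bounds for Linear Methods

All proofs appear in the Supplementary Material. Throughout, $P\ge2$ and $\mathcal X=[0,1]^P$. The positive constants $c,C$ depend only on $P$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi_v$ for the orthogonal projection onto $v^\perp$.

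A *design* is a set of at most $N$ points $x_i\in\mathcal X$. It is *$m$-space-filling* if each axis-parallel cube of side $N^{-1/P}$ contains at most $m$ of them. Grids and maximin designs have bounded $m$. Independent uniform points have $m=O(\log N)$ with probability tending to one. For random designs, our lower bounds hold realization by realization.

**Definition 1.** A *stencil* is a finitely supported vector measure $\nu=\sum_i a_i\delta_{x_i}$ with $a_i\in\mathbb R^P$, acting by $\nu(f)=\sum_i a_if(x_i)$. A *linear method* is a map
$$\widehat{\mathbf C}(f)=\mathbf D+\sum_{j=1}^J\nu_j(f)\nu_j(f)^\top,$$
where the stencils $\nu_j$ are supported on the design, $\mathbf D$ is positive semidefinite, and neither depends on $f$.

Any normalizing factor may be absorbed into the stencils.

**Lemma 1.** *If $\hat f=\sum_if(x_i)\phi_i$ with $\nabla\phi_i\in L^2(\mu)$, then $f\mapsto\int\nabla\hat f\nabla\hat f^\top d\mu$ is a linear method. So is the posterior mean of the active subspace matrix under a centered, continuously differentiable Gaussian process with given kernel and nugget.*

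To study stencils, let $\hat\nu(\xi)=\sum_ia_ie^{-\mathrm i\xi^\top x_i}$. The divergence-free part $\nu^\perp$ is the distribution with Fourier transform $\Pi_\xi\hat\nu(\xi)$. We measure both in the norm
$$\|\nu\|_{[r]}^2=\int_{\mathbb R^P}|\hat\nu(\xi)|^2\min(r,|\xi|^{-1})^{P+1}\,d\xi .$$
Fix a smooth $\eta\ge0$, supported in $(-1,1)^P$, with $\sum_{k\in\mathbb Z^P}\eta(x-k)=1$.

**Theorem 1.** *Let $\nu$ be a stencil, $r>0$, $m\ge1$ and $K\subseteq\mathbb Z^P$. Suppose that for each $k\in K$, the cube $rk+[-2r,2r]^P$ contains at most $m$ atoms of $\nu$. With $\psi(x)=\sum_{k\in K}\eta(x/r-k)$,*
$$\|\psi\nu\|_{[r]}^2\le C\,m^{P/(P-1)}\,\|\nu^\perp\|_{[r]}^2 .$$

Thus a stencil can resemble a gradient only where it has many atoms.

We apply this to a random step $H(x)=\mathbb 1[u^\top x\ge t]$. Here $u$ is uniform on the unit sphere and $t$ is independently uniform on $[-t_0,t_0]$, with $t_0=2\sqrt P$. The symbol $\mathbb E$ averages over $(u,t)$.

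**Definition 2.** The *total sensitivity* and the *leakage* of a method are
$$T=\mathbb E\operatorname{tr}\widehat{\mathbf C}(H),\qquad L=\mathbb E\operatorname{tr}\big(\Pi_u\widehat{\mathbf C}(H)\big).$$

The continuum matrix of Wycoff (2024) has $L=0$. A positive $L$ indicates spurious eigenvalues or a misdirected leading eigenvector.

**Theorem 2.** *Every linear method satisfies*

*(a) $L\ge c\,N^{-P/(P-1)}\,T$ on any design;*

*(b) $L\ge c\,m^{-P/(P-1)}N^{-(P+1)/P}\,T$ on an $m$-space-filling design.*

Leakage is much larger for methods that strongly favor jumps over smooth variation. Let $\mathcal G$ be the set of $1$-Lipschitz functions on $\mathcal X$ bounded in absolute value by $1/2$, and let $S=\sup_{g\in\mathcal G}\operatorname{tr}\widehat{\mathbf C}(g)$.

**Corollary 1.** *On an $m$-space-filling design, every linear method with $T>0$ satisfies*
$$\frac LT\ge c\,m^{-P/(P-1)}\min\Big(1,\;N^{-1/P}\,\frac TS\Big)^{P+1}.$$

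In the one-dimensional example of Wycoff (2024, Section 2.2), the response to a step grows like the inverse grid spacing. Suppose a linear method in dimension $P\ge2$ does the same, with $S$ and $m$ bounded. By Corollary 1 it leaks a fixed fraction of its sensitivity at every sample size, whatever its kernel.

We next consider estimation of the matrix itself, for simulators
$$f=g+(1+\gamma)H,\qquad g,\gamma\in\mathcal G .$$
With $\Sigma=\{x\in\mathcal X:u^\top x=t\}$, the target is
$$\mathbf B_f=uu^\top\int_\Sigma(1+\gamma)^2\,dA .$$
For constant $\gamma$ this is the formula of Wycoff (2024) with $\mu$ uniform. We also let the height vary along the jump.

**Definition 3.** The *risk* of a matrix-valued function $\widehat{\mathbf C}$ of the outputs $f(x_i)$ is
$$\mathcal R=\mathbb E\sup_{g,\gamma\in\mathcal G}\big\|\widehat{\mathbf C}(f)-\mathbf B_f\big\| .$$

We average over the step so that the lower bounds cannot be attributed to exceptional jumps, such as those very close to a face of $\mathcal X$.

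**Theorem 3.** *The following lower bounds hold.*

*(a) For any method on any design, $\mathcal R\ge c\,N^{-1/P}$.*

*(b) For any linear method on any design, $\mathcal R\ge c\,N^{-P/(P^2+P-1)}$.*

*(c) For any linear method on an $m$-space-filling design,*
$$\mathcal R\ge c\,m^{-P/(P-1)}N^{-(P+1)/(P(P+2))}.$$
*Part (c) holds even if the supremum is restricted to smooth $g$ and constant $\gamma$.*

## 5 Designs That Attain the Bounds

We use two random stencils $G_z$, each with a center $z$ and a radius $r\le1/4$. The symbol $\mathbb E_X$ averages over their random points.

**Hollow stencils.** Partition the unit sphere into at most $n$ cells of diameter at most $Cn^{-1/(P-1)}$. Let $\lambda_i\le C/n$ be their normalized areas, and draw $\zeta_i$ uniformly from cell $i$, independently. Set
$$G_z(f)=\sum_i\lambda_i\,\zeta_i\,\big(f(z+r\zeta_i)-f(z)\big).$$

**Kernel stencils.** Divide $\mathcal X$ into cubes of side $h=1/\lfloor N^{1/P}\rfloor$ and draw one uniform point $x_i$ from each, independently. This design is $3^P$-space-filling. Fix a smooth radial probability density $\kappa$ supported in the unit ball. For $h/r$ below a sufficiently small constant, set
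$$\hat f(x)=\frac{\sum_i\kappa((x-x_i)/r)f(x_i)}{\sum_i\kappa((x-x_i)/r)},\qquad G_z(f)=r\nabla\hat f(z),\quad z\in\mathcal X.$$

**Lemma 2.** *Both stencils use only points within distance $r$ of $z$, satisfy $G_z(1)=0$, and have weights with $\sum_i|a_i|\le C$. If the ball of radius $r$ about $z$ lies in $\mathcal X$, then for every step $H$,*
$$G_z(H)=b\Big(\frac{u^\top z-t}{r}\Big)u+e,\qquad |\mathbb E_Xe|+\mathbb E_X|e|^2\le C\delta .$$
*For hollow stencils, $b(s)\propto(1-s^2)_+^{(P-1)/2}$ and $\delta=n^{-P/(P-1)}$. For kernel stencils, $b$ is the one-dimensional marginal of $\kappa$ and $\delta=(h/r)^{P+1}$.*

To estimate $\mathbf B_f$, let $\beta=\int b^2$ and put
$$\widehat{\mathbf C}(f)=\frac1{\beta r}\int_{\mathcal X}G_{z(x)}(f)\,G_{z(x)}(f)^\top dx.\tag{1}$$
For kernel stencils we take $z(x)=x$. Then (1) is $r/\beta$ times the ordinary active subspace matrix of the surrogate $\hat f$. For hollow stencils we tile $\mathcal X$ by cubes of side $2r$, inscribe an independent stencil in each, and let $z(x)$ be the center of the cube containing $x$.

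**Theorem 4.** *For all large $N$, each bound in Theorems 2 and 3 is attained up to a constant factor (with $T>0$ and $m=3^P$), except that a factor $\log N$ is lost in Theorem 3(b) when $P=2$. A single hollow stencil attains 2(a), and a single kernel stencil attains 2(b). The estimate (1) attains 3(b) with hollow stencils and 3(c) with kernel stencils. A nonlinear method on a grid attains 3(a).*

The resulting orders are as follows.

| Methods | Designs | Least risk | Runs for risk $\varepsilon$ |
|---|---|---|---|
| All | All | $N^{-1/P}$ | $\varepsilon^{-P}$ |
| Linear | All | $N^{-P/(P^2+P-1)}$ | $\varepsilon^{-P-(P-1)/P}$ |
| Linear | Space-filling | $N^{-(P+1)/(P(P+2))}$ | $\varepsilon^{-P-P/(P+1)}$ |

The three exponents are distinct for every $P\ge2$.

## 6 Discussion

**Summary:** We found the least leakage that a linear method can have with $N$ runs, and the best rate at which it can estimate the extended active subspace matrix. Both are governed by how closely finitely many atoms can imitate a gradient.

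**Conclusions:** No choice of kernel or design restores exact ridge preservation. A nonzero eigenvalue in an analysis of a discontinuous simulator therefore need not reflect real variation. On a space-filling design, favoring the jump too strongly forces a constant fraction of leakage. Plain kernel smoothing already achieves the best possible rate on such designs, so a faster rate requires clustered points or a nonlinear method.

**Future Work:** The bounds for linear methods do not cover lengthscales fitted to the same outputs, and none of our bounds covers sequential designs. Our upper bounds are proved for flat jumps, and we have not tracked the dependence of constants on $P$. The method attaining Theorem 3(b) is of finite-difference type. We do not know whether the active subspace matrix of a single linear surrogate can match it, or whether the logarithm at $P=2$ is necessary.

# Supplementary Material

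## A Proof of Theorem 1

Let $W^\sigma$ be the $L^2$ Sobolev space on $\mathbb R^P$ of order $\sigma=(P+1)/2$. The norm $\|\cdot\|_{[1]}$ is equivalent to the norm of its dual. Put $p=2P/(2P-1)$. The Lorentz norm $L^{p,2}$ satisfies
$$\|v\|_{L^{p,2}}^2\asymp\sum_{j\in\mathbb Z}4^j\operatorname{vol}\{|v|>2^j\}^{(2P-1)/P}.$$

We use three standard facts.

* **(F1)** If $F$ is Lipschitz on a cube $U$ and vanishes on at least half of it, then $\|F\|_{L^{P/(P-1)}(U)}\le C\|\nabla F\|_{L^1(U)}$. This is the Sobolev–Poincaré inequality.
* **(F2)** We have $\int|vF|\le C\|v\|_{L^{p,2}}\|F\|_{W^{\sigma-1}}$. This combines Hölder's inequality in Lorentz spaces (O'Neil, 1963) with the embedding $W^{(P-1)/2}\subset L^{2P,2}$ (Peetre, 1966).
* **(F3)** With $\eta_k=\eta(\cdot-k)$, both $\sum_k\|\eta_k\varphi\|_{W^\sigma}^2$ and $\|\sum_{k\in K}\eta_k\varphi\|_{W^\sigma}^2$ are at most $C\|\varphi\|_{W^\sigma}^2$, uniformly in $K$. This is the Leibniz rule for integer orders, and follows by interpolation otherwise.

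**Lemma 3.** *Let $U$ be a closed cube of side $2$, let $Y\subset\mathbb R^P$ have at most $m$ points, where $m\ge1$, and let $d=\min(1,\operatorname{dist}(\cdot,Y))$. If $v$ is $C^1$ near $U\setminus Y$ and $\alpha$ is a median of $v$ on $U$, then*
$$\|v-\alpha\|_{L^{p,2}(U)}^2\le C\,m^{P/(P-1)}\int_U|\nabla v|^2d^{P+1}.$$

*Proof.* We may take $\alpha=0$, and by symmetry it suffices to treat the positive part of $v$. Fix $j\in\mathbb Z$ such that $V=\operatorname{vol}(U\cap\{v>2^{j+1}\})$ is positive. Let $A_j=U\cap\{2^j<v<2^{j+1}\}$. For a small constant $c_0<1/4$, put
$$\rho=c_0V^{1/P}m^{-1/(P-1)}<\tfrac12,$$
$$F=\min\big(1,(d/\rho-1)_+\big)\cdot\min\big(1,(2^{-j}v-1)_+\big).$$

The function $F$ vanishes near $Y$, so it is Lipschitz on $U$. It also vanishes on at least half of $U$. The set $\{d<2\rho\}$ has volume at most $Cm\rho^P$, which is at most $V/2$ for small $c_0$. Hence $F=1$ on a set of volume at least $V/2$, and (F1) gives
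$$V^{(P-1)/P}\le C2^{-j}\int_{A_j\cap\{d>\rho\}}|\nabla v|+Cm\rho^{P-1}.$$
The last term equals $Cc_0^{P-1}V^{(P-1)/P}$. For small $c_0$ it can be absorbed into the left side.

Summing over the points of $Y$,
$$\int_{U\cap\{d>\rho\}}d^{-P-1}\le2^P+m\int_{|x|>\rho}|x|^{-P-1}dx\le\frac{Cm}{\rho}.$$
The Cauchy–Schwarz inequality therefore yields
$$4^jV^{2(P-1)/P}\le\frac{Cm}\rho\int_{A_j}|\nabla v|^2d^{P+1}.$$
Substituting the value of $\rho$, we obtain
$$4^jV^{(2P-1)/P}\le Cm^{P/(P-1)}\int_{A_j}|\nabla v|^2d^{P+1}.$$
The sets $A_j$ are disjoint, so summing over $j$ finishes the proof. ∎

*Proof of Theorem 1.* Dilating the atoms by $1/r$ replaces each $\|\cdot\|_{[r]}^2$ by $r\|\cdot\|_{[1]}^2$, so we may take $r=1$. Let $X$ be the set of atoms and $d=\min(1,\operatorname{dist}(\cdot,X))$.

**Step 1: a harmonic potential.** With $\omega$ the area of the unit sphere, define the locally integrable function
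$$\phi(x)=\sum_i\frac{a_i^\top(x-x_i)}{\omega|x-x_i|^P}.$$
Its Fourier transform is $-\mathrm i\,\xi^\top\hat\nu(\xi)/|\xi|^2$. Hence $\nu=\nabla\phi+\nu^\perp$ as distributions. Also, $\phi$ is harmonic off $X$.

Let $\kappa_\tau=\tau^{-P}\kappa(\cdot/\tau)$. For $\tau<d(x)$, the mean value property gives $\nabla\phi(x)=-(\nu^\perp*\kappa_\tau)(x)$. Consequently,
$$\int_{\mathbb R^P\setminus X}|\nabla\phi|^2d^{P+1}\le(P+1)\int_0^1\tau^P\|\nu^\perp*\kappa_\tau\|_{L^2}^2\,d\tau\le C\|\nu^\perp\|_{[1]}^2.\tag{2}$$
The last step uses Plancherel's theorem and $\int_0^1\tau^P|\hat\kappa(\tau\xi)|^2d\tau\le C\min(1,|\xi|^{-1})^{P+1}$.

**Step 2: local oscillation.** For $k\in K$, let $U_k=k+[-1,1]^P$ and let $\alpha_k$ be a median of $\phi$ on $U_k$. On $U_k$, the function $d$ is unchanged if $X$ is replaced by its at most $m$ points in $k+[-2,2]^P$. The cubes $U_k$ have bounded overlap, so Lemma 3 and (2) give
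$$\sum_{k\in K}\|\phi-\alpha_k\|_{L^{p,2}(U_k)}^2\le Cm^{P/(P-1)}\|\nu^\perp\|_{[1]}^2.\tag{3}$$

**Step 3: duality.** Let $\varphi$ be a smooth compactly supported vector field. Since $\operatorname{div}(\eta_k\varphi)$ integrates to zero,
$$\langle\psi\nu,\varphi\rangle=\langle\nu^\perp,\psi\varphi\rangle-\sum_{k\in K}\int_{U_k}(\phi-\alpha_k)\operatorname{div}(\eta_k\varphi).$$
By (F3), the first term is at most $C\|\nu^\perp\|_{[1]}\|\varphi\|_{W^\sigma}$ in absolute value. By (F2), the $k$th integral is at most $C\|\phi-\alpha_k\|_{L^{p,2}(U_k)}\|\eta_k\varphi\|_{W^\sigma}$. Applying Cauchy–Schwarz over $k$, then (3) and (F3), we find
$$|\langle\psi\nu,\varphi\rangle|^2\le Cm^{P/(P-1)}\|\nu^\perp\|_{[1]}^2\|\varphi\|_{W^\sigma}^2 .$$
Taking the supremum over $\varphi$ proves the theorem. ∎

## B Proofs of Lemma 1, Theorem 2 and Corollary 1

*Proof of Lemma 1.* The matrix with entries $M_{(i,k),(i',l)}=\int\partial_k\phi_i\,\partial_l\phi_{i'}\,d\mu$ is a Gram matrix. Hence $M=\sum_ja^{(j)}a^{(j)\top}$ for finitely many vectors $a^{(j)}$. Let $\nu_j$ have weight $(a^{(j)}_{(i,k)})_{k\le P}$ at $x_i$. Then $\int\nabla\hat f\nabla\hat f^\top d\mu=\sum_j\nu_j(f)\nu_j(f)^\top$.

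A Gaussian process posterior mean is a surrogate of this form. The posterior covariance of the gradient does not depend on the outputs, and its integral supplies $\mathbf D$. ∎

Fix a real Schwartz function $\theta$ on $\mathbb R$ with $\hat\theta=1$ on $[-1,1]$, and let $\Theta(s)=\int_{-\infty}^s\theta$. The smoothed step
$$H^r(x)=\Theta\big((u^\top x-t)/r\big)$$
satisfies $|H^r|\le C$ and $|\nabla H^r|\le C/r$.

**Lemma 4.** *For every stencil $\nu$ supported in $\mathcal X$ and every $0<r\le1$,*

*(a) $\|\nu^\perp\|_{[r]}^2\le C\,\mathbb E|\Pi_u\nu(H)|^2$;*

*(b) $\mathbb E|\nu(H-H^r)|^2\le C\|\nu\|_{[r]}^2$;*

*(c) $\mathbb E|\nu(H)|^2\le C\|\nu\|_{[1]}^2$.*

*Proof.* (a) Fix $u$. Let $F(t)=\Pi_u\nu(H)$ for $|t|\le t_0$, and $F(t)=0$ otherwise. Direct integration gives
$$-\mathrm i\tau\hat F(\tau)=\Pi_u\hat\nu(\tau u)-e^{\mathrm i\tau t_0}\Pi_u\nu(1).$$
On $[-t_0,-t_0/2]$ we have $F=\Pi_u\nu(1)$, so $|\Pi_u\nu(1)|^2\le C\int|F|^2$. Plancherel's theorem now gives
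$$\int_0^\infty|\Pi_u\hat\nu(\tau u)|^2\min(1,\tau^{-2})\,d\tau\le C\int|F|^2.$$
Average over $u$ and use polar coordinates, noting that $\min(r,\tau^{-1})^{P+1}\tau^{P-1}\le\min(1,\tau^{-2})$.

(b) The function $\mathbb 1_{[0,\infty)}-\Theta(\cdot/r)$ has Fourier transform $(1-\hat\theta(r\tau))/(\mathrm i\tau)$. Plancherel's theorem in $t$ gives
$$\int_{\mathbb R}|\nu(H-H^r)|^2dt\le C\int_{|\tau|>1/r}|\hat\nu(\tau u)|^2\tau^{-2}d\tau.$$
Again average over $u$ and use polar coordinates.

(c) Multiply $H^1$ by a fixed smooth cutoff equal to one on $\mathcal X$. The product has $W^\sigma$ norm at most $C$, so $|\nu(H^1)|\le C\|\nu\|_{[1]}$. Combine this with (b) at $r=1$. ∎

*Proof of Theorem 2.* Since $\mathbb E\,\Pi_u=(1-1/P)\mathbf I$,
$$L=(1-1/P)\operatorname{tr}\mathbf D+\sum_j\mathbb E|\Pi_u\nu_j(H)|^2.$$
Lemma 4 therefore gives, for $0<r\le1$,
$$\sum_j\|\nu_j^\perp\|_{[r]}^2\le CL,\qquad T\le2L+C\sum_j\|\nu_j\|_{[1]}^2.\tag{4}$$
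Part (a) follows from Theorem 1 with $r=1$, $K=\mathbb Z^P$ and $m=N$.

For (b), let $h=N^{-1/P}$. The definition of the norms shows that $\|\nu\|_{[r]}^2\le\max(1,r/h)^{P+1}\|\nu\|_{[h]}^2$ for every $r>0$. A cube of side $4h$ contains at most $4^Pm$ design points. Theorem 1 at scale $h$ and (4) thus give
$$\sum_j\|\nu_j\|_{[r]}^2\le C\max(1,rN^{1/P})^{P+1}m^{P/(P-1)}L\qquad(r>0).\tag{5}$$
Take $r=1$ and use (4). ∎

*Proof of Corollary 1.* After division by $2+|\xi|$, the functions $\cos(\xi^\top x)$ and $\sin(\xi^\top x)$ belong to $\mathcal G$. Hence
$$\sum_j|\hat\nu_j(\xi)|^2\le2(2+|\xi|)^2S.$$
Together with $\operatorname{tr}\mathbf D\le S$, this shows that $S>0$ when $T>0$. Splitting the integral at $|\xi|=1/r$ gives
$$\sum_j\|\nu_j\|_{[1]}^2\le CS/r+\sum_j\|\nu_j\|_{[r]}^2 .$$
By (4) and (5), there is a constant $C_1$ such that, for all $r>0$,
$$T\le C_1S/r+C\max(1,rN^{1/P})^{P+1}m^{P/(P-1)}L.$$
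Choose $r=2C_1S/T$. ∎

## C Proof of Theorem 3

Fubini's theorem gives, for bounded measurable $w$,
$$\mathbb E\int_\Sigma w\,dA=\frac1{2t_0}\int_{\mathcal X}w.\tag{6}$$

**Part (a).** Let $\gamma_0=\min(1/2,\operatorname{dist}(\cdot,X))$, where $X$ is the design. The simulators $(1\pm\gamma_0)H$ produce the same outputs. Their targets differ in norm by $4\int_\Sigma\gamma_0$. By (6), $\mathcal R\ge t_0^{-1}\int_{\mathcal X}\gamma_0$. Balls of radius $cN^{-1/P}$ about the design points cover at most half of $\mathcal X$, so this is at least $cN^{-1/P}$.

**A common step for (b) and (c).** Fix any $\varepsilon>\mathcal R$. Put $r=M\varepsilon$, where $M\ge1$ is a constant chosen below. If $r>1$ there is nothing to prove, so assume $r\le1$. Write
$$Q(f,f')=\sum_j\nu_j(f)^\top\nu_j(f').$$
Taking $g=\gamma=0$ in the risk shows that
$$L\le P\varepsilon,\qquad\mathbb E\,Q(H,H)\le C.\tag{7}$$

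Let $\psi=\sum_{k\in K}\eta(\cdot/r-k)$, for any $K$ such that $\int_{\mathcal X}\psi\ge1/2$. We claim that
$$\sum_j\|\psi\nu_j\|_{[r]}^2\ge c.\tag{8}$$

For a small constant $c_1$, both $\gamma=c_1r\psi$ and $g=-c_1r\psi H^r$ belong to $\mathcal G$. So do their negatives. The simulators
$$f_\pm=\pm g+(1\pm\gamma)H=H\pm c_1r\,\psi\,(H-H^r)$$
are therefore admissible, and they satisfy
$$\operatorname{tr}\widehat{\mathbf C}(f_+)-\operatorname{tr}\widehat{\mathbf C}(f_-)=4c_1r\,Q\big(H,\psi(H-H^r)\big),$$
$$\operatorname{tr}\mathbf B_{f_+}-\operatorname{tr}\mathbf B_{f_-}=4c_1r\int_\Sigma\psi\,dA.$$
The expectations of the two left sides differ by at most $2P\varepsilon$. With $M=4Pt_0/c_1$, identity (6) gives
$$\mathbb E\,Q\big(H,\psi(H-H^r)\big)\ge\frac1{4t_0}-\frac{P\varepsilon}{2c_1r}=\frac1{8t_0}.$$
By Cauchy–Schwarz and (7), it follows that $\sum_j\mathbb E|(\psi\nu_j)(H-H^r)|^2\ge c$. Lemma 4(b), applied to the stencils $\psi\nu_j$, proves (8).

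**Part (b).** Let $m=2\cdot5^P(1+Nr^P)$. Let $K$ consist of those $k$ for which $rk+[-2r,2r]^P$ contains at most $m$ design points. Each point lies in at most $5^P$ such cubes, so at most $5^PN/m$ indices are excluded. Since $\int\eta=1$,
$$\int_{\mathcal X}(1-\psi)\le5^PNr^P/m\le1/2.$$
Combining (8), Theorem 1, (4) and (7), we obtain
$$c\le(1+N\varepsilon^P)^{P/(P-1)}\,\varepsilon .$$
If $N\varepsilon^P\le1$, then $\varepsilon\ge c$. Otherwise $N^P\varepsilon^{P^2+P-1}\ge c$. In both cases $\varepsilon\ge cN^{-P/(P^2+P-1)}$. Let $\varepsilon\downarrow\mathcal R$.

**Part (c).** Take $K=\mathbb Z^P$. Then $\psi=1$, so the simulators used above have constant $\gamma$ and smooth $g$. By (8), (5) and (7),
$$c\le\max(1,\varepsilon N^{1/P})^{P+1}m^{P/(P-1)}\varepsilon .$$
Thus either $\varepsilon\ge cm^{-P/(P-1)}$ or $\varepsilon^{P+2}\ge cm^{-P/(P-1)}N^{-(P+1)/P}$. Each implies the stated bound as $\varepsilon\downarrow\mathcal R$. ∎

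## D Proof of Lemma 2

Write $s=(u^\top z-t)/r$.

**Hollow stencils.** The three deterministic properties are immediate. For $\zeta$ uniform on the sphere, $\mathbb E_XG_z(H)$ is the mean of $\zeta\,\mathbb 1[u^\top\zeta\ge-s]$. By symmetry this equals $b(s)u$. Here $b(s)=0$ for $|s|>1$, and for $|s|\le1$,
$$b(s)\propto\int_{-s}^1y(1-y^2)^{(P-3)/2}dy\propto(1-s^2)^{(P-1)/2}.$$

Call a cell *cut* if $\zeta\mapsto H(z+r\zeta)$ is not constant on it. The cut cells lie in a band of polar angles about $u$ of width $Cn^{-1/(P-1)}$. Their total normalized area is thus at most $Cn^{-1/(P-1)}$. The $i$th summand has variance at most $\lambda_i^2$ if its cell is cut, and at most $C\lambda_i^2n^{-2/(P-1)}$ otherwise. Independence and $\lambda_i\le C/n$ give $\mathbb E_X|e|^2\le Cn^{-1-1/(P-1)}$.

**Kernel stencils.** Put $A_f(x)=(h/r)^P\sum_i\kappa((x-x_i)/r)f(x_i)$, so that $\hat f=A_f/A_1$. Comparison with the integral gives $A_1\ge2^{-P}-Ch/r\ge c$ on $\mathcal X$. Each sum has $O((r/h)^P)$ nonzero terms. The three deterministic properties follow.

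Consider $V=(A_H,\,r\nabla A_H,\,A_1,\,r\nabla A_1)$, evaluated at $z$. When the ball lies in $\mathcal X$,
$$\mathbb E_XV=\Big(\int_{-\infty}^sb,\;\;b(s)u,\;\;1,\;\;0\Big).$$
Among the cubes meeting the ball, $O((r/h)^{P-1})$ meet the hyperplane, and each contributes variance $O((h/r)^{2P})$. Each of the remaining $O((r/h)^P)$ contributes $O((h/r)^{2P+2})$. Hence $\mathbb E_X|V-\mathbb E_XV|^2\le C(h/r)^{P+1}$.

Finally, $G_z(H)=\Phi(V)$ with $\Phi(V)=V_2/V_3-V_1V_4/V_3^2$, and $\Phi(\mathbb E_XV)=b(s)u$. The map $\Phi$ has bounded first and second derivatives on the convex set $\{|V|\le C,\ V_3\ge c\}$. Taylor's theorem about $\mathbb E_XV$ gives both bounds on $e$. ∎

## E Proof of Theorem 4

### E.1 Leakage

Take one stencil $G$ at the center of $\mathcal X$ with $r=1/4$, and with $n=N-1$ in the hollow case. Let $\widehat{\mathbf C}(f)=G(f)G(f)^\top$. This is the active subspace matrix of the linear surrogate $x\mapsto G(f)^\top x$.

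By Lemma 2, some realization of the design has $\mathbb E|e|^2\le C\delta$. For this realization $L\le C\delta$, and $T\ge\frac12\mathbb E\,b^2-C\delta\ge c$ for large $N$. The value of $\delta$ is of order $N^{-P/(P-1)}$ for the hollow stencil and $N^{-(P+1)/P}$ for the kernel stencil.

### E.2 Risk of the Linear Methods

For kernel stencils, take $r=h^{(P+1)/(P+2)}$. For hollow stencils, take $r\asymp N^{-P/(P^2+P-1)}$ and $n=\lceil r^{-(P-1)/P}\rceil$, with $1/(2r)$ an integer and $(n+1)(2r)^{-P}\le N$. In both cases $\delta\le r$.

We show that (1) satisfies $\mathbb E_X\mathcal R\le Cr$, with an extra factor $\log(1/r)$ for hollow stencils when $P=2$. Some realization then has the claimed risk. Call a term *negligible* if the supremum of its norm over $g,\gamma$ has $\mathbb E\,\mathbb E_X$-expectation at most $Cr$.

Extend $z(\cdot)$ to $\mathbb R^P$, by continuing the tiling in the hollow case. Put
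$$s_x=(u^\top z(x)-t)/r,\qquad w=(1+\gamma)^2,$$
and define
$$\mathcal S=\{x:|s_x|\le1\},\quad\mathcal E=\{x:\operatorname{dist}(x,\partial\mathcal X)\le(\sqrt P+2)r\},\quad\mathcal I=(\mathcal S\cap\mathcal X)\setminus\mathcal E .$$
The set $\mathcal S$ lies in the slab $|u^\top x-t|\le(1+\sqrt P)r$. Each $x$ belongs to $\mathcal S$ with probability at most $Cr$, so
$$\mathbb E\operatorname{vol}(\mathcal S\cap\mathcal E)\le Cr^2.\tag{9}$$

**Step 1: removing the trend and the boundary.** The deterministic properties in Lemma 2 give
$$G_{z(x)}(f)=(1+\gamma(x))\,G_{z(x)}(H)+O(r).$$
Moreover, $G_{z(x)}(H)$ is bounded and vanishes off $\mathcal S$. Using (9), we see that up to negligible terms (1) equals
$$\frac1{\beta r}\int_{\mathcal I}w\,\big(b(s_x)u+e_x\big)\big(b(s_x)u+e_x\big)^\top dx,$$
where $e_x$ is the error of Lemma 2 at $z(x)$. Since $\operatorname{vol}\mathcal I\le Cr$ and $\delta\le r$, the term in $e_xe_x^\top$ is negligible. So is the contribution of $\mathbb E_Xe_x$ to the cross terms.

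**Step 2: the centered cross terms.** Let $Z(x)=b(s_x)(e_x-\mathbb E_Xe_x)$ on $\mathcal I$, and $Z=0$ elsewhere. Choose a unit vector $v\perp u$ and put
$$\mathcal Z(x)=\int_0^\infty Z(x-av)\,da.$$
Values of $Z$ are centered, have second moment at most $Cr$, and are independent at distances exceeding $Cr$. Hence $\mathbb E_X|\mathcal Z(x)|^2\le Cr^2$. Also, $\mathcal Z$ vanishes outside the slab.

Extend $w$ to a $C$-Lipschitz function supported in a fixed ball $\mathcal B$. Integration by parts along $v$ gives
$$\Big|\int wZ\Big|=\Big|\int(\partial_vw)\,\mathcal Z\Big|\le C\int_{\mathcal B}|\mathcal Z|.$$
The right side does not depend on $g$ or $\gamma$, and its expectation is at most $Cr^2$. The cross terms are therefore negligible.

**Step 3: the main term.** It remains to compare $(\beta r)^{-1}\int_{\mathcal I}w\,b(s_x)^2dx$ with $\int_\Sigma w\,dA$.

Within the hyperplane, convolve $w\mathbb 1_\Sigma$ with a fixed smooth probability density, rescaled to be supported in a ball of radius $r$. Extend the result, $w_0$, to be constant along $u$. Set
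$$F(y)=w_0(y)\,b\big((u^\top y-t)/r\big)^2 .$$
Then $(\beta r)^{-1}\int F=\int_\Sigma w\,dA$ exactly.

For $x\in\mathcal S\setminus\mathcal E$, we have $w_0(z(x))=w(x)+O(r)$ if $x\in\mathcal X$, and $w_0(z(x))=0$ otherwise. By (9), the main term differs negligibly from $(\beta r)^{-1}\int_{\mathbb R^P}F(z(x))\,dx$. For kernel stencils $z(x)=x$, and the proof is complete.

For hollow stencils, Poisson summation gives
$$\frac1r\Big|\int F(z(x))\,dx-\int F\Big|\le\frac1r\sum_{k\in\mathbb Z^P\setminus\{0\}}|\hat F(\pi k/r)|.\tag{10}$$
The transform $\hat F$ factors into a tangential part and a normal part. Since $\Sigma$ is convex with bounded diameter, $w\mathbb 1_\Sigma$ has integral and total variation at most $C$ within the hyperplane. Its transform at frequency $\xi$ is thus at most $C\min(1,|\xi|^{-1})$. The transform of the mollifier decays rapidly. The second derivative of $b^2\propto(1-s^2)_+^{P-1}$ is a finite measure, so the transform of $b^2$ decays quadratically.

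With $\varrho=|\Pi_uk|$, these facts give, uniformly in $\gamma$,
$$\frac1r|\hat F(\pi k/r)|\le\frac{C\min(1,r/\varrho)}{(1+\varrho)^{P+2}(1+|u^\top k|)^2}\le\frac{C\,\Psi(\varrho)}{|k|^2},\qquad\Psi(\varrho)=\frac{\min(1,r/\varrho)}{(1+\varrho)^P}.$$

The angle $\vartheta\in[0,\pi/2]$ between $u$ and the line through $k$ has density at most $C\vartheta^{P-2}$. Also $\varrho\ge2|k|\vartheta/\pi$, and $\Psi$ is decreasing. Therefore
$$\mathbb E\,\Psi(\varrho)\le C|k|^{1-P}\int_0^\infty\Psi(y)\,y^{P-2}dy .$$
This integral is at most $Cr$ for $P\ge3$, and at most $Cr\log(1/r)$ for $P=2$. Since $\sum_{k\ne0}|k|^{-P-1}<\infty$, the same bounds hold for the expected supremum of (10).

### E.3 A Nonlinear Method

Use the grid $\{0,h,\dots,1\}^P$ with $h=1/(\lfloor N^{1/P}\rfloor-1)$. Let $\Delta$ denote the increment of $f$ along a grid edge, in the increasing direction. Define
$$v_j=h^{P-1}\sum_{\text{edges along axis }j}\Delta\,|\Delta|,\qquad\widehat{\mathbf C}(f)=\frac{vv^\top}{|v|},$$
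with $\widehat{\mathbf C}(f)=0$ if $v=0$.

Almost surely, all $u_j\neq0$ and no grid point lies on $\Sigma$. Edges that do not cross $\Sigma$ have $|\Delta|\le2h$, so they contribute $O(h)$ to $v_j$ in total. An edge crossing $\Sigma$ at $y$ contributes $h^{P-1}(\operatorname{sign}(u_j)w(y)+O(h))$, where again $w=(1+\gamma)^2$.

These contributions form a Riemann sum over the projection of $\Sigma$ along axis $j$. That projection is convex and has volume $|u_j|A(\Sigma)$. The integrand is bounded and $(3/|u_j|)$-Lipschitz on it. Cells inside the projection therefore cause total error $O(h)$, and cells meeting its boundary have total volume $O(h)$. Hence, uniformly in $g$ and $\gamma$,
$$v=u\int_\Sigma w\,dA+O(h).$$
The map $v\mapsto vv^\top/|v|$ is Lipschitz, so $\mathcal R\le Ch\le CN^{-1/P}$. ∎
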